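# A Short Proof of the Convergence of Smoothed Functional Stochastic Optimization Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Gaussian smoothed functional algorithm with expanding truncations is considered, with one-sided or two-sided differences. A short, self-contained proof of the strong consistency theorem of Chen and Gao (2015) is given. The iterations are grouped into blocks, each acting as one gradient step with a small error. A single contraction inequality over these blocks yields boundedness, the end of the truncations, and convergence together.

*Keywords:* Stochastic optimization, smoothed functional estimate, expanding truncations, strong consistency.

## 1. INTRODUCTION

Minimizing a function from noisy measurements of its values is a basic task in control and simulation, going back to Kiefer and Wolfowitz (1952). The smoothed functional (SF) method of Katkovnik and Kulchitsky (1972) estimates the gradient by probing the function in a Gaussian direction. A two-sided version was studied by Styblinski and Tang (1990).

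Chen and Gao (2015) combined these estimates with the expanding truncations of Chen and Zhu (1986). Their theorem gives almost sure convergence without convexity or an a priori bound on the iterates, and it restricts the noise only along convergent subsequences. It is derived from three lemmas, two of them stated without proof, and Theorem 2.2.1 of Chen (2002). The latter, which also covers general root sets, is proved by the trajectory-subsequence method. After a local bound on the increments, that method excludes repeated crossings of level intervals, shows that truncations cease, shows that the Lyapunov values converge, and then identifies the limit points. This is the only route to the full theorem that we know in the literature.

Lelong (2008) gave a short, self-contained proof for truncated algorithms under stronger conditions. It requires $(x-x^0)^T\nabla f(x)>0$ away from the minimizer $x^0$, and convergence of the localized noise series, whose tail is subtracted from the iterates. Stability and convergence are proved separately there, as they are in Andrieu et al. (2005) and Fort et al. (2016). Both of Lelong's requirements can fail in the present setting.

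In this paper we prove the full theorem directly, with the following simplifications:

1) the smoothing bias is absorbed into one continuous function and needs no separate estimate;
2) one induction controls the increments, the truncations and the descent within a block;
3) one contraction replaces the crossing argument and the separate proofs of stability and convergence.

No auxiliary iterates, differential equation or stochastic approximation theorem are used. Beyond elementary analysis, we need only that an $L^2$-bounded martingale converges almost surely.

Several ingredients are known. Windows measured by accumulated step size are classical (Kushner and Clark, 1978), and Kulkarni and Horn (1996) gave an elementary deterministic analysis in discrete time. Descent over windows is used by Tadić (2015) and Qiu et al. (2024). Trapping the iterates by induction appears in Andrieu et al. (2005) and, window by window, in Kamal (2010). The observation that proposals in a fixed ball are eventually accepted is in essence in Lelong (2008). Our contraction uses a relaxed form of the gradient inequality of Polyak (1963). The contribution is their combination, with a window length that may depend on the starting index. This freedom lets a condition along subsequences drive a forward induction.

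Section 2 describes the algorithm and the assumptions. Section 3 contains the proof, Section 4 gives two examples, and Section 5 concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm on $\mathbb R^d$, $\mathrm E$ denotes expectation, and $\mathbb 1_A$ is the indicator of $A$. Empty sums are zero.

## 2. SMOOTHED FUNCTIONAL ALGORITHMS

The problem is to minimize $f:\mathbb R^d\to\mathbb R$ when its values are observed with additive noise.

### 2.1 Motivation

For a direction $\eta\in\mathbb R^d$ and $b>0$, the noiseless one-sided and two-sided SF estimates are

$$\frac{\eta}{b}\big(f(x+b\eta)-f(x)\big),\qquad \frac{\eta}{2b}\big(f(x+b\eta)-f(x-b\eta)\big).$$

If $f$ is continuously differentiable, the fundamental theorem of calculus writes them as

$$G(x,b,\eta)=\eta\eta^T\int\nabla f(x+sb\eta)\,\mu(\mathrm ds), \tag{1}$$

where $\mu$ is the uniform distribution on $[0,1]$ or on $[-1,1]$, respectively. Formula (1) treats both estimates at once and remains meaningful at $b=0$.

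### 2.2 SF Gradient Algorithm with Expanding Truncations

Let $\{\mathscr F_k\}$ be the filtration describing the past of the algorithm, so that $x_k$ is $\mathscr F_k$-measurable and $\eta_k$ is $\mathscr F_{k+1}$-measurable. The perturbation $\eta_k\sim\mathcal N(0,I_d)$ is drawn independently of $\mathscr F_k$. The observed gradient estimate is

$$y_{k+1}=G(x_k,b_k,\eta_k)+\kappa\,\frac{\eta_k\epsilon_{k+1}}{b_k}. \tag{2}$$

Here $\epsilon_{k+1}$ is the difference of the two measurement errors, and $\kappa=1$ in the one-sided case and $\kappa=1/2$ in the two-sided case.

Fix a reset point $x^*$ and positive bounds $M_k\uparrow\infty$. Starting from any $x_0$ and $\sigma_0=0$, form the proposal $\tilde x_{k+1}=x_k-a_ky_{k+1}$ and put

$$(x_{k+1},\sigma_{k+1})=\begin{cases}(\tilde x_{k+1},\ \sigma_k),&\|\tilde x_{k+1}\|\le M_{\sigma_k},\\ (x^*,\ \sigma_k+1),&\text{otherwise.}\end{cases} \tag{3}$$

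The proposal is *accepted* in the first case. The second case is a truncation.

### 2.3 Assumptions

The sequences $\{a_k\}$ and $\{b_k\}$ are deterministic. The conditions are those of Chen and Gao (2015), with one misprint corrected (Remark 1).

**A1.** $f$ is continuously differentiable and Lipschitz, with constant $\Lambda$. It has a unique minimizer $x^0$, and $\nabla f(x)\ne0$ for $x\ne x^0$. For some $c\ge\|x^*\|$,

$$f(x^*)<\inf_{\|x\|=c}f(x). \tag{4}$$

**A2.** $a_k>0$, $\sum_k a_k=\infty$ and $\sum_k a_k^2<\infty$.

**A3.** $b_k>0$ and $b_k\to0$.

**A4.** Almost surely, for every sufficiently large integer $L$ and every convergent subsequence $\{x_{n_k}\}$,

$$\lim_{T\to0}\limsup_{k\to\infty}\frac1T\max_{0\le t\le T}\left\|\sum_{i=n_k}^{m(n_k,t)}a_i\frac{\eta_i\epsilon_{i+1}}{b_i}\mathbb 1_{\{\|x_i\|\le L\}}\right\|=0, \tag{5}$$

where $m(n,t)=\max\{m:\sum_{i=n}^m a_i\le t\}$.

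Chen and Gao write (5) with arbitrary times $T_k\in[0,T]$. Taking $T_k$ to be a maximizer shows that the two forms agree.

*Remark 1.* In place of (4), their paper prints $f(x^*)>\sup_{\|x\|=c}f(x)$, which is the condition appropriate to maximization. It contradicts the rest of A1. Indeed, $f$ would attain its maximum over $\{\|x\|\le c\}$ at an interior point, which would be a critical point with value above $f(x^0)$. The literal statement is therefore vacuous. Inequality (4) is the standard condition for expanding truncations; see, e.g., condition A2 c) of Lei and Chen (2014).

## 3. CONVERGENCE

Two lemmas precede the theorem. The first contains all the probability that is needed.

**Lemma 1.** Under A1–A4, there is a continuous $g:\mathbb R^d\times[0,\infty)\to\mathbb R^d$ with $g(x,0)=\nabla f(x)$ such that

$$y_{k+1}=g(x_k,b_k)+\xi_{k+1}, \tag{6}$$

and A4 holds with $\xi_{i+1}$ in place of $\eta_i\epsilon_{i+1}/b_i$.

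**Proof.** Put $g(x,b)=\mathrm E\,G(x,b,\eta)$ with $\eta\sim\mathcal N(0,I_d)$. By (1), $G$ is continuous and $\|G(x,b,\eta)\|\le\Lambda\|\eta\|^2$. Thus $g$ is continuous by dominated convergence, and $g(x,0)=\mathrm E[\eta\eta^T]\nabla f(x)=\nabla f(x)$.

The vectors $v_{k+1}=G(x_k,b_k,\eta_k)-g(x_k,b_k)$ are martingale differences with $\mathrm E\|v_{k+1}\|^2\le\Lambda^2\mathrm E\|\eta\|^4$. By A2, for each integer $L$ the series

$$\sum_k a_kv_{k+1}\mathbb 1_{\{\|x_k\|\le L\}}$$

is an $L^2$-bounded martingale, so it converges almost surely. By the Cauchy criterion it contributes nothing to the upper limit in (5). Hence $\xi_{k+1}=v_{k+1}+\kappa\eta_k\epsilon_{k+1}/b_k$ satisfies A4. ∎

From now on, fix a sample path on which $\xi$ satisfies A4. All choices below may depend on this path.

**Lemma 2.** Let $K$ be a nonempty compact set and $0<\gamma\le1$. For all but finitely many $n$ with $x_n\in K$, there is $n'>n$ such that $\tau=\sum_{i=n}^{n'-1}a_i\le1$ and

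$$\sigma_j=\sigma_n,\qquad\|x_j-x_n\|\le\gamma\qquad(n\le j\le n'), \tag{7}$$

$$f(x_{n'})\le f(x_n)-\tau\big(\|\nabla f(x_n)\|^2-3\Lambda\gamma\big). \tag{8}$$

**Proof.** Take $L\ge1+\max_{x\in K}\|x\|$ large enough for A4. Since $g$ is uniformly continuous on compact sets, there is $r\in(0,\gamma]$ such that

$$\|g(z,b)-\nabla f(x)\|\le\gamma\qquad(x\in K,\ \|z-x\|\le r,\ 0\le b\le r). \tag{9}$$

A proposal of norm at most $L$ can be rejected only while $M_{\sigma_i}<L$, and each rejection increases $\sigma_i$. So from some step $N$ on, every such proposal is accepted. Enlarge $N$ so that $b_i\le r$ for $i\ge N$.

It suffices to show that any infinite set of indices $n\ge N$ with $x_n\in K$ contains one for which $n'$ exists. Extract from the set a sequence along which $x_n$ converges. Along this sequence, the upper limit in (5) for $\xi$ is less than $\gamma$ for some positive $T\le r/(\Lambda+2)$. Put $n'=m(n,T)+1$. Then $\tau\le T\le1$, and $\tau\to T$ as $n\to\infty$ because $a_i\to0$. We can therefore fix an $n$ in the set for which $n'>n$ and

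$$\left\|\sum_{i=n}^{j}a_i\xi_{i+1}\mathbb 1_{\{\|x_i\|\le L\}}\right\|\le\gamma\tau\qquad(n\le j<n'). \tag{10}$$

Write $p=\nabla f(x_n)$. We show by induction that $\sigma_j=\sigma_n$ and $\|x_j-x_n\|\le r$ for $n\le j\le n'$. This is clear for $j=n$. If it holds up to some $j<n'$, then $\tilde x_{j+1}=x_n-\sum_{i=n}^ja_iy_{i+1}$, and the indicators in (10) equal one for $i\le j$. By (6), (9) and (10),

$$\left\|\tilde x_{j+1}-x_n+p\sum_{i=n}^{j}a_i\right\|\le2\gamma\tau. \tag{11}$$

Hence $\|\tilde x_{j+1}-x_n\|\le(\Lambda+2)\tau\le r$. In particular $\|\tilde x_{j+1}\|\le L$, so the proposal is accepted. This completes the induction and proves (7).

By the mean value theorem, $f(x_{n'})-f(x_n)=q^T(x_{n'}-x_n)$, where $q$ is the gradient at a point of the segment $[x_n,x_{n'}]$. We have $\|q\|\le\Lambda$, and $\|q-p\|\le\gamma$ by (9) with $b=0$. Now (11) with $j=n'-1$ gives

$$f(x_{n'})-f(x_n)\le-\tau q^Tp+2\Lambda\gamma\tau\le-\tau\|p\|^2+3\Lambda\gamma\tau,$$

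which is (8). ∎

The theorem follows by placing these blocks end to end.

**Theorem 1** (Chen and Gao, 2015). Under A1–A4, for either gradient estimate and any initial value, the iterates (3) satisfy

$$\lim_{k\to\infty}x_k=x^0\quad\text{a.s.}$$

Moreover, almost surely only finitely many truncations occur.

**Proof.** We first choose a compact set $K$ that the iterates visit infinitely often, and numbers $h>f(x^0)$ and $\rho>0$, such that for all indices $n,n'$,

$$x_n\in K,\quad\|x_{n'}-x_n\|\le\rho,\quad f(x_{n'})\le\max\{f(x_n),h\}\quad\Longrightarrow\quad x_{n'}\in K. \tag{12}$$

If $\{x_k\}$ is bounded, take a closed ball containing it and any such $h,\rho$. Otherwise (3) forces infinitely many truncations, so $x_k=x^*$ infinitely often. In that case take $h$ strictly between the two sides of (4), and put

$$K=\{x:\|x\|\le c,\ f(x)\le h\},\qquad\rho=c-\max_{x\in K}\|x\|.$$

This compact set contains $x^*$ and misses the sphere $\|x\|=c$. Thus $\rho>0$ and (12) holds.

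Fix $\alpha\in(f(x^0),h]$. The gradient does not vanish on the compact set $K\cap\{f\ge\alpha\}$. So for some $\lambda\in(0,1]$, the continuous function

$$\|\nabla f\|^2-\lambda(f-\alpha)$$

is positive on that set. It is also positive on the rest of $K$, where $f<\alpha$. It is therefore at least $3\Lambda\gamma$ on $K$ for every sufficiently small $\gamma\in(0,\min\{1,\rho\}]$. For any such $\gamma$, inequality (8) gives

$$f(x_{n'})-\alpha\le(1-\lambda\tau)\big(f(x_n)-\alpha\big). \tag{13}$$

Since $0<\lambda\tau\le1$, this implies $f(x_{n'})\le\max\{f(x_n),\alpha\}$. Hence $x_{n'}\in K$ by (7) and (12), and Lemma 2 applies again at $n'$.

Starting from a visit to $K$ later than all the exceptional indices of Lemma 2, we thus obtain consecutive blocks with endpoints $n_0<n_1<\cdots$. Their lengths $\tau_l$ satisfy $\sum_l\tau_l=\sum_{i\ge n_0}a_i=\infty$. Iterating (13) yields

$$f(x_{n_k})-\alpha\le\big(f(x_{n_0})-\alpha\big)\prod_{l<k}(1-\lambda\tau_l),$$

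and the right-hand side tends to zero.

By (7), no truncation occurs after $n_0$, and $x_j$ is within $\gamma$ of $x_{n_k}\in K$ whenever $n_k\le j\le n_{k+1}$. Hence $\{x_j\}$ is bounded and

$$\limsup_{j\to\infty}f(x_j)\le\alpha+\Lambda\gamma.$$

Let $\gamma\downarrow0$ and then $\alpha\downarrow f(x^0)$. Every limit point of the bounded sequence $\{x_j\}$ minimizes $f$, and so equals $x^0$. ∎

*Remark 2.* The same proof allows the Lipschitz condition to be replaced by polynomial growth of $\|\nabla f\|$, a condition studied for Gaussian smoothing by Lei et al. (2025). For bounded $(x,b)$, formula (1) then bounds $\|G\|$ by a polynomial in $\|\eta\|$. This gives the continuity of $g$ and a uniform second moment bound for $v_{k+1}\mathbb 1_{\{\|x_k\|\le L\}}$, which is all that Lemma 1 needs. Afterwards, $\Lambda$ is used only to bound $\|\nabla f\|$ within distance one of $K$.

## 4. EXAMPLES

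The first example shows that the conditions of Lelong (2008) do not cover Theorem 1. On $\mathbb R^2$ let

$$f(u,w)=\sqrt{1+u^2+(w-3\sin u)^2}.$$

This is $\sqrt{1+\|z\|^2}$ composed with the Lipschitz diffeomorphism $z=(u,w-3\sin u)$. It is Lipschitz, tends to infinity at infinity, and has the origin as its only critical point. So A1 holds for every $x^*$. However, at $x=(\pi,-\pi)$ we have $x^T\nabla f(x)=-\pi^2/f(x)<0$.

For this objective take $a_k=1/(k+1)$, any $b_k$ satisfying A3, and $\epsilon_{k+1}=b_k\eta_{1,k}/\log(k+2)$, where $\eta_{1,k}$ is the first coordinate of $\eta_k$. Then $\eta_k\epsilon_{k+1}/b_k$ is the vanishing vector $(1,0)^T/\log(k+2)$ plus a martingale difference of bounded variance. Hence A4 holds and $x_k\to0$ almost surely, although $\sum_ka_k\eta_k\epsilon_{k+1}/b_k$ diverges.

The second example is $f(x)=(x-2)^2$, simulated by Chen and Gao (2015) with $a_k=1/k$ and $b_k=k^{-0.2}$ for $k\ge1$. This function is not Lipschitz, but Remark 2 applies. For Gaussian white measurement noise independent of the perturbations, the noise series is an $L^2$-bounded martingale because $\sum_ka_k^2/b_k^2<\infty$. Thus A4 holds and $x_k\to2$ almost surely.

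## 5. CONCLUSION

Strong consistency of the one-sided and two-sided SF algorithms has been obtained from one martingale estimate, one block estimate and the contraction (13). The blocks need no common length and no lower bound on their lengths, because they cover all late iterations. This is why a noise condition along convergent subsequences suffices, and why stability needs no argument of its own.

The constant $\lambda$ and the block lengths come from compactness, so the proof gives no rate. Making them explicit under quantitative conditions on the objective and the noise is a natural next step.
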